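# Robust *t*-Statistic Inference on Market (Non-)Efficiency and Volatility Clustering: Nearly 1/*T* Size Control under Heavy Tails and Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measures of market (non-)efficiency and volatility clustering can be tested by applying Student's *t*-test to estimates computed from a few groups of observations. The test is known to be valid in the limit when the estimators are asymptotically normal. Under heavy tails, however, the normal approximation may be extremely slow.

This paper shows that the slow part of the error works in favor of the test, even for asymmetric data. For GARCH(1,1) returns and the usual significance levels, the null rejection probability exceeds the nominal level by at most $O(T^{-1}\log^3T)$, under the tail conditions already used for asymptotic normality. Corresponding bounds hold for general mixing processes under second moments of the summands. We determine the exact threshold on the critical value for this phenomenon.

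We further prove that the unmodified test remains asymptotically valid for arbitrarily skewed stable limits whose index is sufficiently close to two.

## 1 Introduction

Financial returns $R_t$ are commonly described by three empirical regularities (see, e.g., Cont, 2001):

(i) their linear autocorrelations are close to zero;

(ii) their absolute values and squares are persistently autocorrelated;

(iii) they have power-law tails, $P(|R_t|>y)\sim Cy^{-\zeta}$, often with $\zeta\in(2,4)$.

Property (iii) complicates inference on (i) and (ii). Ibragimov, Pedersen and Skrobotov (2020) [IPS, henceforth] therefore study covariances and correlations $\beta$ involving $|R_t|^p$ and $|R_t|^s\operatorname{sign}(R_t)$. Following Ibragimov and Müller (2010), they divide a sample of size $T$ into $q$ groups. They then compare the $t$-statistic $t_\beta$ in the group estimates with the quantiles of a Student variable $T_{q-1}$. Their Theorem 2.1 states that the limiting null rejection probability is at most the nominal level, for levels up to $0.083$, and up to $0.1$ if $q\le14$. For $|R_t|^p$ it requires $\zeta>4p$, that is, $2+\delta$ moments of the summands. No rate is given.

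Existing theory suggests a poor rate. With $2+\delta$ moments, $\delta\le1$, Berry–Esseen bounds are of order $T^{-\delta/2}$ (Bentkus and Götze, 1996; Jirak, 2016), and the distribution function of Student's statistic can converge essentially this slowly (Hall and Wang, 2004). For i.i.d. data with Pareto-type tails, Müller (2020) constructs a different test with a better rate, but its exponent still tends to zero with $\delta$. Errors of order $1/T$ are known for Gaussian series (Zhang and Shao, 2013). He and Lam (2021) obtain them from Edgeworth expansions, which need higher moments and a Cramér condition. For dependent data they also modify the groups, using gaps or regeneration cycles. For $|R_t|^p$, the usual fourth-moment condition of Edgeworth theory means $\zeta>8p$.

The main contribution of this paper is the bound

$$P(|t_\beta|>x)\le P(|T_{q-1}|>x)+C\,\frac{\log^3T}{T},\qquad x>x_q:=\sqrt{\frac{3(q-1)}{q+1}}, \tag{1}$$

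for the unmodified statistic and GARCH(1,1) returns with $\zeta>4p$. The range $x>x_q$ contains all the levels just mentioned. The bound is a special case of Theorem 2.1, which concerns general mixing processes and uses only second moments of the summands. It fails for every positive $x<x_q$. For the autocovariances of $|R_t|^p$ with $4p<\zeta<8p$, the error term can be deleted for large $T$. Finally, Theorem 2.2 extends validity to asymmetric stable limits with index near two, whereas IPS cover stable limits only under symmetry. Subsampling covers all indices in $(1,2]$, but with different critical values (Bai, Taqqu and Zhang, 2016; Frederiksen, Matsui and Pedersen, 2026).

Conservativeness of the $t$-test for *symmetric* long-tailed laws is classical (Benjamini, 1983; Bakirov and Székely, 2005). To handle asymmetry, we approximate the group sums by infinitely divisible vectors. We prove that a single jump of any size and sign lowers the rejection probability. Asymmetry enters only at second order, and the Cauchy–Schwarz inequality bounds its effect by a small fraction of the first-order gain.

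Several tools are borrowed. The expansion in successive differences follows Tikhomirov (1980). Identifying a Lévy measure from two partial sums of adjacent lengths, and anchoring a cluster at its maximum, are devices from stable limit theory (Bartkiewicz et al., 2011; Basrak, Planinić and Soulier, 2018). Our first-order term is analogous to that of Hall and Wang (2004), and $x_q$ is the point where the classical kurtosis correction changes sign (cf. Gayen, 1949). The smoothing argument uses splitting, in the spirit of Nummelin (1978) and Götze and Hipp (1983).

Section 2 presents the assumptions and main results. Section 3 determines the sign of the finite-sample error in two settings, and Section 4 concludes. Proofs are collected in the Appendix.

## 2 Inference on the dependence measures

### 2.1 Group estimators for transformed returns

Let $(R_t)$ be strictly stationary. Fix $h\ge1$, $q\ge2$ and $p,s>0$. Let $(f_1(r),f_2(r))$ be either $(|r|^p,|r|^p)$ or, in the *signed* case, $(r,|r|^s\operatorname{sign}(r))$. Put
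$$u_t=f_1(R_t)-Ef_1(R_t),\qquad v_t=f_2(R_t)-Ef_2(R_t),\qquad \gamma=E[u_tv_{t-h}].$$
The parameter $\beta$ is $\gamma$ or the corresponding correlation.

Form $q$ consecutive groups of $n=\lfloor T/q\rfloor$ observations. Let $\hat\beta_j$ be the sample covariance or correlation in group $j$, computed with divisor $n$ and centered at the group means. For $H_0:\beta=\beta_0$, let
$$t_\beta=\sqrt q\,(\overline{\hat\beta}-\beta_0)/s_{\hat\beta},$$
where $\overline{\hat\beta}$ and $s^2_{\hat\beta}$ are the mean and unbiased sample variance of the $\hat\beta_j$. All probabilities below are computed under $H_0$.

Let $W_t\in\mathbb R^d$ have coordinates $u_tv_{t-h}-\gamma$, $u_t$, $v_t$ and, if $\beta$ is a correlation, also $u_t^2-Eu_t^2$ and $v_t^2-Ev_t^2$. When $f_1=f_2$, repeated coordinates are listed once. Denoting the coordinates of $w\in\mathbb R^d$ by $w_1,w_u,w_v,w_{uu},w_{vv}$, define
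$$g(w)=w_1-w_uw_v\quad\text{or}\quad g(w)=\frac{\gamma+w_1-w_uw_v}{\sqrt{(Eu_t^2+w_{uu}-w_u^2)(Ev_t^2+w_{vv}-w_v^2)}}-\beta$$
for covariances and correlations, respectively. Put $\ell=\nabla g(0)\ne0$.

**Assumption 1.** $(R_t)$ is $\beta$-mixing, $E|W_t|^2<\infty$, and $m^{-1/2}\sum_{t=1}^mW_t\to_dN(0,\Sigma)$ with convergence of the covariance matrices.

The convergence holds if $E|W_t|^{2+\delta}<\infty$ and the strong mixing coefficients satisfy $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$ (Ibragimov and Linnik, 1971, Thm. 18.5.3). This is how IPS obtain asymptotic normality.

**Assumption 2.** $(R_{t-h},\dots,R_t)$ is a fixed function of $M_t$, where $(M_t)$ is a stationary $\beta$-mixing Markov chain with Euclidean state space. For some $L$, the conditional law of $W_1+\dots+W_L$ given $(M_0,M_L)$ has a nonzero absolutely continuous part with positive probability.

Let $\beta_{\rm mix}(k)$ be the mixing coefficients of $(W_t)$, or those of $(M_t)$ when Assumption 2 is imposed. Define
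$$m=\min\{k\in\mathbb N:\ k\ge\log T,\ \beta_{\rm mix}(k)\le(k/T)^2\},\qquad r_T=m/T,\qquad \tau^2=m/n.$$
Then $r_T\to0$ and $\tau^2\sim qr_T$. Geometric mixing gives $r_T\asymp T^{-1}\log T$, and $\beta_{\rm mix}(k)=O(k^{-a})$ gives $r_T=O(T^{-a/(a+2)})$.

**Example 2.1.** Consider a stationary GARCH(1,1) process
$$R_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\omega+\alpha_1R_{t-1}^2+\beta_1\sigma_{t-1}^2,\qquad \omega,\alpha_1>0,\quad\beta_1\ge0,$$
with tail index $\zeta$ as in (iii). Let the standardized i.i.d. innovations have a density, not necessarily symmetric, that is positive near zero. Section S.6 verifies Assumptions 1 and 2, with geometric mixing, in the following cases:

- $\zeta>4p$, for the covariance and correlation of $|R_t|^p$;
- $\zeta>2(1+s)$, for the signed covariance;
- $\zeta>4\max(1,s)$, for the signed correlation.

These are the tail conditions of IPS for a general null value $\beta_0$.

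### 2.2 Approximation theory for the group estimators

Below, $\eta>0$ is sufficiently small, and $T$ is sufficiently large depending on $\eta$. Constants may depend on the process and on $h,p,s,q,x$, but not on $T$. They depend on $\eta$ only where a subscript indicates it. We write $\|F\|_k$ for the largest supremum norm among the derivatives of $F$ of orders $0,\dots,k$.

For positive definite $\Sigma$, call $Y=G+J+w$ **$\eta$-regular** if:

- $G$ is centered Gaussian with $|\operatorname{Cov}G-\Sigma|\le\eta$;
- $J$ is an independent centered compound Poisson vector whose Lévy measure $\nu$ satisfies $\int|y|^2\nu(dy)\le\eta$;
- $w$ is a constant vector of order $O_\eta(\tau)$.

Let $Z_j$ be $n^{-1/2}$ times the sum of $W_t$ over group $j$, with the first coordinate set to zero at the first $h$ dates of the group.

**Lemma 2.1.** *Suppose that Assumption 1 holds and $\Sigma$ is positive definite. There are i.i.d. $\eta$-regular vectors $Y_1,\dots,Y_q$ such that, for all $F$,*
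$$EF(Z_1,\dots,Z_q)-EF(Y_1,\dots,Y_q)=O_\eta(\tau^2\|F\|_4).$$
*If only $\ell\cdot\Sigma\ell>0$, the same holds in dimension one for the variables $\ell\cdot Z_j$.*

Fix a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ that equals one near zero. Put $\tilde g(w)=\ell\cdot w+\chi(w/\epsilon_0)(g(w)-\ell\cdot w)$, with $\epsilon_0$ so small that $\tilde g$ is smooth and $|\nabla\tilde g-\ell|\le|\ell|/2$. Let
$$\Phi(z)=\sqrt n\,\tilde g(z/\sqrt n).$$

**Lemma 2.2.** *Under Assumptions 1 and 2, $\Sigma$ is positive definite. There are i.i.d. $\eta$-regular $Y_j$ such that the laws of $(\sqrt n(\hat\beta_j-\beta))_{j\le q}$ and $(\Phi(Y_j))_{j\le q}$ are within $O_\eta(\tau^2\log^2T)$ in total variation.*

### 2.3 Robust inference under asymmetry

Fix $x>0$. Let $\mathcal A\subset\mathbb R^q$ be the set on which the absolute $t$-statistic exceeds $x$, and put $P_0=P(|T_{q-1}|>x)$. For independent standard normal variables $N_j$, define
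$$K(y)=P\big((N_1+y,N_2,\dots,N_q)\in\mathcal A\big)-P_0 .$$

**Lemma 2.3.** *We have $K(y)=O(\min(y^4,1))$. If $x>x_q$, there is $c>0$ such that $K(y)\le-c\min(y^4,1)$ for all $y$. If $x<x_q$, then $K(y)>0$ for all sufficiently small $y\neq0$.*

For an $\eta$-regular $Y$, let $\mu$ be the image of $\nu$ under $\Phi$, and put
$$\sigma^2=\operatorname{Var}(\ell\cdot G)+\int_{|y|\le1}y^2\mu(dy),\qquad \Lambda=\int\min(y^4,1)\,\mu(dy).$$

**Lemma 2.4.** *For i.i.d. $\eta$-regular $Y_j$,*
$$P\big((\Phi(Y_j))_{j\le q}\in\mathcal A\big)=P_0+q\int K(y/\sigma)\,\mu(dy)+O(\eta\Lambda)+O_\eta(\tau^2).$$
*This also holds when $d=1$ and $\Phi(z)=z$.*

These lemmas lead to the main result.

**Theorem 2.1.** *Let $q\ge2$ and $x>x_q$, and suppose that Assumption 1 holds.*

*(a) Under Assumption 2,*
$$P(|t_\beta|>x)\le P(|T_{q-1}|>x)+Cr_T\log^2T .$$
*In particular, (1) holds in all cases of Example 2.1.*

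*(b) Without Assumption 2, if $\ell\cdot\Sigma\ell>0$, the inequality holds with error term $Cr_T^{1/5}$.*

The next result needs neither a finite variance nor a mixing rate.

**Theorem 2.2.** *Let $(R_t)$ be stationary and $\alpha$-mixing. Suppose that, for some $a_n\to\infty$,*
$$\frac n{a_n}(\hat\beta_1-\beta)=\frac1{a_n}\sum_{t=1}^n\ell\cdot W_t+o_p(1)\to_d\xi,$$
*where $\xi$ is nondegenerate and stable with index $\kappa\in(1,2]$.*

*(a) If $\kappa=2$, then $P(|t_\beta|>x)\to P(|T_{q-1}|>x)$ for every $x>0$.*

*(b) For every $x>x_q$ there is $\kappa_0=\kappa_0(q,x)<2$ such that, for $\kappa\in(\kappa_0,2)$ and any skewness of $\xi$,*
$$\lim_{T\to\infty}P(|t_\beta|>x)<P(|T_{q-1}|>x).$$

**Remark 2.1.** Theorem 2.2(a) is routine. It is included because it contains Theorem 2.1 of IPS whenever the limiting variance is positive. Part (b) applies, for instance, to the asymmetric limit of index $\zeta/2$ for the autocovariances of $|R_t|$ described in Example 2.2 of IPS, provided $2\kappa_0<\zeta<4$.

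**Remark 2.2.** For the null of zero signed correlation, IPS need only $\zeta>2(1+s)$. Under that condition, Theorem 2.1 applies to the covariance test of the same hypothesis.

## 3 Finite-sample size properties

Theorem 2.1 is necessarily one-sided. Heavy tails produce errors much larger than $1/T$, but in the conservative direction.

**Proposition 3.1.** *In Example 2.1, let $\beta$ be the autocovariance of $|R_t|^p$, and let $4p<\zeta<8p$. For $x>x_q$ there is $c>0$ such that, for all large $T$,*
$$P(|t_\beta|>x)\le P(|T_{q-1}|>x)-c\,T^{1-\zeta/(4p)}/\log T .$$

In this range, the limit superior in the theorem of IPS can therefore be removed for large $T$. The next result shows that the threshold $x_q$ cannot be lowered.

**Proposition 3.2.** *Let $0<x<x_q$ and $0<s<1/2$, and let $\beta$ be the signed covariance at lag one. There is an i.i.d. sequence satisfying Assumptions 1 and 2, with $E|R_t|^{2+3s}<\infty$, such that for some $c>0$ and infinitely many $T$,*
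$$P(|t_\beta|>x)\ge P(|T_{q-1}|>x)+cT^{-2s}.$$

## 4 Conclusion and open questions

At conventional levels, the two-sided group $t$-test controls over-rejection almost at the Edgeworth rate, under the moment conditions used for its first-order justification. Its validity also extends some distance into the asymmetric infinite-variance region.

The constants and the index $\kappa_0$ are not evaluated here, so the results give no numerical guarantee at a given sample size. Further research may determine the best $\kappa_0(q,x)$, the need for the logarithms in (1), and the optimal exponent in Theorem 2.1(b).

# Appendix

Auxiliary symbols are local to the section in which they are introduced.

## S.1 Proof of Lemma 2.1

We treat the vector case, as the scalar case is identical. Cut each group into $k=\lfloor n/m\rfloor$ consecutive blocks. The first has length in $[m,2m)$, and the others have length $m$. Let $B_1,\dots,B_{qk}$ be their contributions to $(Z_1,\dots,Z_q)$, and set $B_i=0$ for $i\le0$. Write $S_i=\sum_{l\le i}B_l$ and $b_i=\min(|B_i|,1)$. Then $EB_i=0$ and $E|B_i|^2=O(\tau^2)$.

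We have $\beta_{\rm mix}(m)\le\tau^4$. In the expectation of a bounded function, the blocks on the two sides of an omitted block may therefore be treated as independent, at a cost $O(\tau^4)$. We call this *decoupling*.

**Step 1: the effect of one block.** Let $\delta_iF=F(\cdot+B_i)-F$, and define the deterministic functions
$$F_1=E\delta_iF,\qquad F_2=E\delta_i\delta_{i-1}F,\qquad F_3=E\delta_i\delta_{i-1}\delta_{i-2}F.$$
Taylor's formula and $EB_i=0$ give $\|F_l\|_j\le C\tau^2\|F\|_{j+2}$. Decoupling the first term in $F(S_i)-F(S_{i-1})=\delta_iF(S_{i-2})+\delta_i\delta_{i-1}F(S_{i-2})$ yields
$$|EF(S_i)-EF(S_{i-1})|\le C\tau^2\|F\|_2. \tag{S.1}$$
Iterating the same identity gives
$$F(S_i)-F(S_{i-1})=\delta_iF(S_{i-2})+\delta_i\delta_{i-1}F(S_{i-3})+\delta_i\delta_{i-1}\delta_{i-2}F(S_{i-4})+\delta_i\delta_{i-1}\delta_{i-2}\delta_{i-3}F(S_{i-4}).$$
The last term is bounded by $C\|F\|_4(b_i^2b_{i-2}^2+b_{i-1}^2b_{i-3}^2)$, so its expectation is $O(\tau^4\|F\|_4)$. Decouple the other three terms, and apply (S.1) to $F_1,F_2,F_3$ to move their arguments to $S_{i-1}$. With $\mathcal L_iF=F_1+F_2+F_3$, we obtain
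$$EF(S_i)-EF(S_{i-1})=E(\mathcal L_iF)(S_{i-1})+O(\tau^4\|F\|_4). \tag{S.2}$$
Except at the first three blocks of a group, $\mathcal L_i$ is one and the same translation-invariant operator $\mathcal L$, acting on that group's coordinates.

In Steps 2 and 3, $B_1,\dots,B_5\in\mathbb R^d$ denote consecutive unmodified blocks of length $m$. Put $\mathcal Nf=Ef(S_5)-Ef(S_4)$. By (S.1) and (S.2),
$$\mathcal Lf(0)=\mathcal Nf+O(\tau^4\|f\|_4). \tag{S.3}$$

**Step 2: replacing $\mathcal N$ by a positive measure.** For an integer interval $I\ni c$, let $S_I=\sum_{i\in I}B_i$. Let $\mathcal C(c,I)$ be the event that $c$ is the first index in $I$ maximizing $|B_i|$.

Let $j\in\{3,4\}$. Suppose that $f$ has bounded derivatives of orders $1,\dots,j$, and that its Taylor polynomial of degree $j-1$ at zero vanishes. If $j=4$, suppose also that $f$ is bounded. We claim that, uniformly given these bounds,
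$$\mathcal Nf=E[f(S_5);\mathcal C(3,[1,5])]+O(\tau^j). \tag{S.4}$$

Let $I^+=I\cup\{e\}\subset[1,5]$, where $e\notin I$ is adjacent to $I$ and $|e-c|\ge3$. Let $e'$ be the neighbor of $e$ in $I$. Put $I^-=I\setminus\{e'\}$ and $\bar B_e=B_e1\{|B_e|\le1\}$. Then
$$f(S_{I^+})1_{\mathcal C(c,I^+)}=f(S_I)1_{\mathcal C(c,I)}+\nabla f(S_{I^-})\cdot\bar B_e\,1_{\mathcal C(c,I^-)}+O\big(b_c^{j-2}(b_e^2+b_{e'}^2)\big), \tag{S.5}$$
with an additional error $O(|B_e|1\{|B_c|>1,|B_e|>1\})$ if $j=3$. Since the three events are nested, it suffices to check three cases.

- On $\mathcal C(c,I^+)$, every block involved has norm at most $|B_c|$. If $|B_e|\le1$, use Taylor's formula with $|\nabla^2f(y)|\le C\min(|y|,1)^{j-2}$ and boundedness of $\nabla f$. If $|B_e|>1$, then $b_c=b_e=1$, and we use boundedness of $f$ ($j=4$) or of $\nabla f$ ($j=3$).
- On $\mathcal C(c,I)\setminus\mathcal C(c,I^+)$, we have $|B_e|\ge|B_c|$, so $f(S_I)$ is within the stated error.
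- On $\mathcal C(c,I^-)\setminus\mathcal C(c,I^+)$, we have $\max(b_e,b_{e'})\ge b_c$. The gradient term is $O(b_c^{j-1}b_e)$, which is again within the error.

Both $e$ and $e'$ are at distance at least two from $c$. By decoupling, the error in (S.5) has expectation $O(\tau^j)$. By Cauchy–Schwarz, the additional error has expectation $O(\tau\cdot\tau^2)$. The gradient term has expectation $O(\tau^4)$, by decoupling across $e'$, because $E|\nabla f(S_{I^-})|=O(\tau^2)$ and $|E\bar B_e|=O(\tau^2)$.

Partition according to the first maximizing index and remove distant blocks one at a time. For $l=4,5$ this gives
$$Ef(S_l)=\sum_{c=1}^lE[f(S_{I_c});\mathcal C(c,I_c)]+O(\tau^j),\qquad I_c=[1,l]\cap[c-2,c+2].$$
By stationarity, the terms $c=1,2,4,5$ for $l=5$ equal the four terms for $l=4$. This proves (S.4).

Now define the positive measure
$$\pi(\cdot)=P\big(S_5\in\cdot\,,\ \mathcal C(3,[1,5]),\ |B_3|>N\tau\big). \tag{S.6}$$
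Then $\mathcal Nf=\int f\,d\pi+O_N(\tau^j)$ for the functions just considered. Assumption 1 makes $|B_3/\tau|^2$ uniformly integrable. Given $\epsilon>0$, we can therefore fix $N$ such that
$$\int|y|^2d\pi\le25E[|B_3|^2;|B_3|>N\tau]\le\epsilon\tau^2.$$

**Step 3: a Lévy generator.** The functional
$$\mathcal Df=\mathcal Nf-\int[f(y)-f(0)-\nabla f(0)\cdot y]\,\pi(dy)$$
vanishes on affine functions. Let $\|f\|_4\le1$, and let $Q_1,Q_2,Q_3$ be the homogeneous Taylor terms of $f$ at zero. Write
$$f=f(0)+Q_1-(1-\chi)Q_1+\chi Q_2+\chi Q_3+f_4 .$$
Step 2 applies to $f_4$ with $j=4$. It applies with $j=3$ to the components of $(1-\chi(y))y$ and $\chi(y)y^{\otimes3}$. Uniform integrability gives $\mathcal N[\chi(y) y^{\otimes2}]=\tau^2(5\Sigma-4\Sigma+o(1))$. Hence
$$\mathcal Df=c_1\cdot\nabla f(0)+\tfrac12\langle c_2,\nabla^2f(0)\rangle+\tfrac16\langle c_3,\nabla^3f(0)\rangle+O_N(\tau^4),$$
where the coefficients do not depend on $f$, $|c_1|+|c_3|=O_N(\tau^3)$, and $|c_2-\tau^2\Sigma|\le(\epsilon+o(1))\tau^2$.

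Write the symmetric tensor $c_3$ as $\sum_l\lambda_le_l^{\otimes3}$, where the $e_l$ form a fixed finite set of unit vectors closed under change of sign and $0\le\lambda_l=O_N(\tau^3)$. Let $\pi^*$ put mass $\lambda_l(N^*\tau)^{-3}$ at $N^*\tau e_l$. Its third moment is $c_3$ and its fourth moment is $O_{N,N^*}(\tau^4)$. For a large fixed $N^*$, its second moment matrix $c_2^*$ has trace at most $\epsilon\tau^2$.

For small $\epsilon$, the matrix $c_2-c_2^*$ is positive definite. Let $\mathcal G$ generate the Lévy process with mean $c_1$, Gaussian covariance $c_2-c_2^*$ and Lévy measure $\pi+\pi^*$. By (S.3) and translation invariance,
$$\|\mathcal LF-\mathcal GF\|_0=O_\epsilon(\tau^4\|F\|_4).$$

**Step 4: replacement.** Let $\xi_i=0$ for the first three blocks of each group. For the remaining blocks, let $\xi_i$ be independent unit-time increments of this Lévy process, placed in that group's coordinates and independent of the data. Since $\|\mathcal G^2F\|_0=O_\epsilon(\tau^4\|F\|_4)$, these increments satisfy
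$$EF(z+\xi_i)=F(z)+\mathcal GF(z)+O_\epsilon(\tau^4\|F\|_4).$$
Put $F^{(i)}=EF(\cdot+\sum_{l>i}\xi_l)$. Then
$$EF(S_{qk})-EF\Big(\sum_l\xi_l\Big)=\sum_i\big[EF^{(i)}(S_i)-EF^{(i)}(S_{i-1}+\xi_i)\big].$$
By (S.1), each of the $3q$ exceptional terms is $O(\tau^2\|F\|_4)$. By (S.2), each of the other $O(\tau^{-2})$ terms is $O_\epsilon(\tau^4\|F\|_4)$.

Let $Y_j$ be the sum of the $\xi_i$ in group $j$. Its Lévy measure is
$$\nu=(k-3)(\pi+\pi^*),\qquad (k-3)\tau^2\to1. \tag{S.7}$$
Taking $\epsilon$ to be a small multiple of $\eta$ makes $Y_j$ $\eta$-regular. $\square$

## S.2 Proof of Lemma 2.2

**Step 1: representation of the estimators.** Number the dates within a group from $1$ to $n$. The sample covariance equals
$$n^{-1}\sum_{t>h}u_tv_{t-h}-\bar u\bar v+n^{-1/2}D_j,\qquad D_j=n^{-1/2}\Big(\bar v\sum_{t\le h}u_t+\bar u\sum_{t>n-h}v_t-h\bar u\bar v\Big).$$
By Cauchy–Schwarz, $E|D_j|=O(1/n)$. Let $e_1$ be the first coordinate vector. For some fixed $c_0>0$,
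$$\sqrt n(\hat\beta_j-\beta)=\Phi(Z_j^*)\ \text{ if }|Z_j^*|\le c_0\sqrt n,\qquad Z_j^*=Z_j+(D_j-h\gamma n^{-1/2})e_1. \tag{S.8}$$
Let $\mathcal E$ collect the first and last $h$ observations of each group. Then $D_j$ depends only on $\mathcal E$ and on the coordinates of $Z_j$ other than the first.

**Step 2: extracting a smooth summand.** Given the skeleton $(M_{iL})_{i\in\mathbb Z}$, the pieces of the chain over the segments $(iL,(i+1)L]$ are independent, with laws determined by their endpoints. By stationarity, there is $i\ge1$ such that, with positive probability, the sums of $W_t$ over segments $0$ and $i$ both have nonsingular conditional laws.

The convolution of two nonzero absolutely continuous measures dominates a multiple of Lebesgue measure on some cube. Further convolution with a probability measure preserves this property. Put $L'=(i+1)L$. By countability, there are a fixed cube, a constant $c\in(0,1)$, and an event of positive probability determined by $(M_0,M_L,\dots,M_{L'})$ on which the conditional law of $W_1+\dots+W_{L'}$ dominates $c$ times the uniform law on the cube.

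Consider the stretches $(lL',(l+1)L']$ that lie inside a group and avoid its first and last $h$ dates. Whenever the shifted event occurs, mark the stretch independently with probability $c$. Generate its sum from the uniform law if it is marked, and from the residual law otherwise. This leaves the joint law of $Z=(Z_j)_{j\le q}$ and $\mathcal E$ unchanged.

The number of marks in a group has mean at least $2c'n$, for some $c'>0$. Its variance is
$$O\Big(n+n\sum_{l\le n}\beta_{\rm mix}(l)\Big)=O(nm+n^2\tau^4).$$
By Chebyshev's inequality, every group has at least $k_n=\lfloor c'n\rfloor$ marks with probability $1-O(\tau^2)$. Consequently, $(Z,\mathcal E)$ is within $O(\tau^2)$ in total variation of some $(Z^0+U,\mathcal E^0)$, where $U$ is independent of $(Z^0,\mathcal E^0)$. The $qd$ coordinates of $U$ are i.i.d., each being $n^{-1/2}$ times a sum of $k_n$ independent centered uniform variables.

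The vector $U$ has a nondegenerate normal limit, and $Z_1\to_dN(0,\Sigma)$. Comparing moduli of characteristic functions shows that $\Sigma$ is positive definite.

**Step 3: total variation.** Let $\vartheta$ be a function on $\mathbb R^{qd}$ whose Fourier transform is smooth, even, compactly supported and equal to one on the unit ball. Put $\vartheta_\lambda=\lambda^{qd}\vartheta(\lambda\,\cdot)$.

Since $|\sin z/z|\le(1+cz^2)^{-1/2}$, the characteristic function of $U$ and its derivatives up to order $qd$ are bounded by $n^C\prod_i(1+cz_i^2/n)^{-cn}$. We use the inequality $\|f\|_{L^1}\le C\sum_{|j|\le qd}\|\partial^j\hat f\|_{L^2}$. For $\lambda=C\sqrt{\log n}$ with $C$ large, it shows that the density $\phi$ of $U$ satisfies
$$\|\phi-\phi*\vartheta_\lambda\|_{L^1}\le n^Ce^{-c\lambda^2}\le1/n.$$
The same holds for the Gaussian part of $(Y_j)_{j\le q}$ in Lemma 2.1.

For $|F|\le1$, replacing $F$ by $F*\vartheta_\lambda$ thus changes both expectations in Lemma 2.1 by $O(\tau^2)$. Since $\|F*\vartheta_\lambda\|_4\le C\lambda^4$, the laws of $Z$ and $(Y_j)$ are within $O_\eta(\tau^2\log^2T)$ in total variation.

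Each coordinate of $U$ has a symmetric unimodal density, bounded uniformly in $n$. Shifting it by $D$ therefore costs $O(\min(|D|,1))$ in total variation. Condition on everything except the first coordinate of $U$ in each group. It follows that adding the $D_je_1$ changes the law of $Z$ by $O(\sum_jE|D_j|+\tau^2)=O(\tau^2)$.

Absorb $-h\gamma n^{-1/2}e_1$ into the mean of $Y_j$, leaving $\nu$ unchanged. Since $P(|Y_j|>c_0\sqrt n)=O(1/n)$, the lemma follows from (S.8). $\square$

## S.3 Proof of Lemma 2.3

Put $a=1/2$, $b=(q-1)/2$ and $z=x^2/(x^2+q-1)$. The set $\mathcal A$ is $\{V_1/(V_1+V_2)>z\}$, where $V_1$ is $q$ times the squared mean and $V_2$ is the sum of squared deviations. For the shifted normal vector, these are independent noncentral chi-square variables. Their degrees of freedom are $2a$ and $2b$, and their noncentralities are $ay^2/(a+b)$ and $by^2/(a+b)$.

Let $I(a,b)=P(\mathrm{Beta}(a,b)>z)$. The Poisson mixture representation gives
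$$K(y)=e^{-y^2/2}\sum_{k\ge0}\frac{(y^2/2)^k}{k!}(P_k-P_0),\qquad P_k=\sum_{i+j=k}\binom ki\frac{a^ib^j}{(a+b)^k}I(a+i,b+j).$$
Set $u=az$ and $v=b(1-z)$, and define
$$c_k(a',b')=\sum_{i+j=k}\frac{u^iv^j}{i!\,j!\,\Gamma(a'+i)\Gamma(b'+j)}.$$
Write $A_k=c_k(a+1,b)$, $B_k=c_k(a,b+1)$, $C_k=c_k(a,b)$ and $E_k=c_k(a+1,b+1)$. For all $a',b'>0$,
$$I(a'+1,b')-I(a',b')=\frac{z^{a'}(1-z)^{b'}}{a'\,\mathrm B(a',b')},\qquad I(a',b'+1)-I(a',b')=-\frac{z^{a'}(1-z)^{b'}}{b'\,\mathrm B(a',b')}.$$
These identities show that $P_k-P_{k+1}$ is a positive multiple of $d_k=bB_k-aA_k$. As $d_0=0$, we have $P_1=P_0$, which proves the first assertion.

For $k\ge1$, termwise comparison gives
$$(k+a)A_k=C_k+vE_{k-1},\qquad (k+b)B_k=C_k+uE_{k-1},$$
$$kC_k=uA_{k-1}+vB_{k-1},\qquad (a+b+k-1)E_{k-1}=A_{k-1}+B_{k-1}.$$
Since $ub+va=ab$, the second pair implies
$$(a+b)kC_k=ab(a+b+k-1)E_{k-1}+(v-u)d_{k-1}.$$
Substituting in the first pair yields
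$$(k+a)(k+b)d_k=abE_{k-1}\Big\{(a+b+2)z-(a+1)+2(k-1)\Big(z-\frac a{a+b}\Big)\Big\}+\frac{(b-a)(v-u)}{a+b}\,d_{k-1}. \tag{S.9}$$

The condition $x>x_q$ is equivalent to $z>(a+1)/(a+b+2)$. Because $b\ge a$, it also implies $z>a/(a+b)$. If $v\ge u$, then (S.9) gives $d_k>0$ for all $k\ge1$ by induction. If $v<u$, the same follows directly from the first pair of identities and $b/(k+b)\ge a/(k+a)$. Thus $P_0=P_1>P_2>\cdots$, and
$$K(y)\le-(P_0-P_2)\,P\big(\mathrm{Poisson}(y^2/2)\ge2\big)\le-c\min(y^4,1).$$

If $x<x_q$, then (S.9) gives $d_1<0$. Hence $K(y)\sim(P_2-P_0)y^4/8$ is positive for small $y\ne0$. $\square$

## S.4 Proof of Lemma 2.4

**Step 1: scalar infinitely divisible laws.** In this step, $\mu$ is any Lévy measure on $\mathbb R$ with
$$\Delta:=\int\min(|y|^3,|y|)\,\mu(dy)<\infty,$$
and $\sigma^2\ge\int_{|y|\le1}y^2d\mu$. For $t\in[0,1]$, let $\xi_t$ be centered and infinitely divisible, with Lévy measure $t\mu$ and Gaussian variance $\sigma^2-t\int_{|y|\le1}y^2d\mu$. Then $\xi_0\sim N(0,\sigma^2)$, and $\frac d{dt}Ef(\xi_t)=E\mathcal Mf(\xi_t)$, where
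$$\mathcal Mf(z)=\int\big[f(z+y)-f(z)-yf'(z)-\tfrac12y^21_{|y|\le1}f''(z)\big]\mu(dy),\qquad \|\mathcal Mf\|_0\le3\Delta\|f\|_3 .$$

Suppose that the $\xi_t$ have densities $\phi_t$ whose derivatives up to order six are uniformly bounded in $L^1$. The adjoint $\mathcal M^*$ commutes with differentiation and satisfies the analogous $L^1$ bound. Taylor's formula in $t$ gives
$$\|\phi_1-\phi_0\|_{L^1}=O(\Delta),\qquad \|\phi_1-\phi_0-\mathcal M^*\phi_0\|_{L^1}=O(\Delta^2).$$
Let $H^*(y)=P((y,\sigma N_2,\dots,\sigma N_q)\in\mathcal A)$, which is an even function. We have $EH^*(\xi_0+y)=P_0+K(y/\sigma)$ and $K'(0)=K''(0)=0$. Therefore
$$EH^*(\xi_1)=P_0+\int K(y/\sigma)\,\mu(dy)+O(\Delta^2). \tag{S.10}$$
For any probability law $\Pi$, expanding the product measure around $N(0,\sigma^2)^{\otimes q}$ gives
$$\Pi^{\otimes q}(\mathcal A)=P_0+q\Big(\int H^*d\Pi-P_0\Big)+O\big(\|\Pi-N(0,\sigma^2)\|_{TV}^2\big). \tag{S.11}$$

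Now take $\mu$ and $\sigma$ as in the lemma. Let $\tilde J$ be the centered sum of the $\Phi$-images of the jumps of $J$. Then $\xi_1=_d\ell\cdot G+\tilde J$. The Gaussian part supplies the required derivative bounds, uniformly in small $\eta$. By Cauchy–Schwarz,
$$\Delta^2\le\Lambda\int y^2d\mu\le C\eta\Lambda. \tag{S.12}$$
It remains to compare $\Phi(Y)$ with $\xi_1$.

**Step 2: integrating out $G$.** Put $Q=\nabla^2g(0)$. We have $\nabla^2\Phi(0)=n^{-1/2}Q$ and $|\nabla^j\Phi|\le Cn^{-(j-1)/2}$ for $j=1,2,3$. Let $\varphi$ be the density of $G$, and let $\partial$ denote differentiation along $\ell/|\ell|^2$.

Fix $y$ and set $\varpi(z)=\Phi(y+z)-\Phi(y)-\ell\cdot z$, so that $|\partial\varpi|\le1/2$. For smooth compactly supported $H$ with $|H|\le1$, put
$$\Xi(\theta)=\int H\big(\Phi(y)+\ell\cdot z+\theta\varpi(z)\big)\varphi(z)\,dz,\qquad 0\le\theta\le1.$$
Integrating by parts, with $\mathcal T k=-\partial(k/(1+\theta\,\partial\varpi))$, we obtain
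$$\Xi'(0)=-\int H(\Phi(y)+\ell\cdot z)\,\partial(\varpi\varphi)\,dz,\qquad |\Xi''(\theta)|\le\|\mathcal T^2(\varpi^2\varphi)\|_{L^1}\le C(1+|y|^2)/n.$$
The last bound holds because $\varpi$, $\partial\varpi$ and $\partial^2\varpi$ are $O(n^{-1/2}(1+|y|)(1+|z|)^2)$, while $\partial^2\varpi$ and $\partial^3\varpi$ are bounded. Moreover,
$$\varpi(z)=n^{-1/2}\big(y\cdot Qz+\tfrac12z\cdot Qz\big)+O\big(n^{-1}(1+|y|^2)(1+|z|)^3\big),$$
and the same error bound holds after applying $\partial$. Consequently,
$$EH(\Phi(G+y))=H_0(\Phi(y))+n^{-1/2}\big[H_1(\Phi(y))+y\cdot H_2(\Phi(y))\big]+O\big((1+|y|^2)/n\big), \tag{S.13}$$
where $H_i(a)=\int H(a+\ell\cdot z)k_i(z)\,dz$ with
$$k_0=\varphi,\qquad k_1=-\tfrac12\partial\big((z\cdot Qz)\varphi\big),\qquad k_2=-\partial(Qz\,\varphi).$$
Relation (S.13) is a total variation bound for a signed measure, so it extends to all Borel $H$ with $|H|\le1$. The $H_i$ have uniformly bounded derivatives of each fixed order. If $H$ is even, then $H_0$ and $H_2$ are even and $H_1$ is odd.

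**Step 3: the jumps.** Realize the jumps as a Poisson process on $[0,1]\times\mathbb R^d$ with intensity $dt\,\nu(dy)$. Let $\mathcal F_t$ be generated by the points before time $t$, and let $J_t$ be the centered sum of those jumps. Let $\mathsf D_{t,y}F$ be the change in a functional $F$ when the point $(t,y)$ is added. For square-integrable $F$ and $\tilde F$, the covariance identity of Last and Penrose (2011) states that
$$\operatorname{Cov}(F,\tilde F)=E\int_0^1\!\!\int E[\mathsf D_{t,y}F\mid\mathcal F_t]\,E[\mathsf D_{t,y}\tilde F\mid\mathcal F_t]\,\nu(dy)\,dt. \tag{S.14}$$

Put $V=\Phi(J+w)-\tilde J$. With $z=J+w$,
$$\mathsf D_{t,y}V=\Phi(z+y)-\Phi(z)-\Phi(y)=n^{-1/2}z\cdot Qy+O\big(n^{-1}|z||y|(|z|+|y|)\big), \tag{S.15}$$
and also $|\mathsf D_{t,y}V|\le Cn^{-1/2}|z||y|$. Thus (S.14) gives $\operatorname{Var}V=O(1/n)$. In addition, $EV=\ell\cdot w+O(n^{-1/2})=O_\eta(\tau)$. Taking $y=J+w$ in (S.13) and expanding in $V$, we get
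$$EH(\Phi(Y))-EH(\xi_1)=E[H_0'(\tilde J)V]+n^{-1/2}E\big[H_1(\tilde J)+J\cdot H_2(\tilde J)\big]+O_\eta(\tau^2). \tag{S.16}$$
In particular, $\Phi(Y)$ and $\xi_1$ are within $O_\eta(\tau)$ in total variation.

**Step 4: parity.** Let $\psi$ satisfy $\|\psi\|_4\le C$. Apply the interpolation in Step 1 with no Gaussian part at $t=1$. It compares $\tilde J$ with a centered normal variable, and gives
$$E\psi(\tilde J)=O(\Delta)=O(\sqrt\Lambda)\quad\text{for odd }\psi. \tag{S.17}$$
We also use the elementary estimates
$$\psi(z+a)-\psi(z)=a1_{|a|\le1}\psi'(z)+O(\min(a^2,1)),\qquad \int|y|\min(\Phi(y)^2,1)\,\nu(dy)\le\sqrt{\eta\Lambda}. \tag{S.18}$$
Mecke's formula reads
$$E[J_t\psi(\tilde J)]=t\int y\,E[\psi(\tilde J+\Phi(y))-\psi(\tilde J)]\,\nu(dy).$$
Together with (S.17) and (S.18), it yields
$$E[J_t\psi(\tilde J)]=O(\sqrt\Lambda)\quad\text{for even }\psi\text{ and }0\le t\le1. \tag{S.19}$$

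Let $H$ be even. By (S.17) and (S.19), the middle term of (S.16) is $O(\tau\sqrt\Lambda)$, and $EH_0'(\tilde J)\cdot EV=O_\eta(\tau\sqrt\Lambda)$. The increment $\mathsf D_{t,y}H_0'(\tilde J)$ is $O(\min(|y|,1))$. Hence (S.14) and (S.15) give
$$\operatorname{Cov}(H_0'(\tilde J),V)=n^{-1/2}\int_0^1\!\!\int E\big[J_t\{H_0'(\tilde J+\Phi(y))-H_0'(\tilde J)\}\big]\cdot Qy\ \nu(dy)\,dt+O_\eta(\tau^2).$$
Apply (S.18) to $H_0'$ and (S.19) to $H_0''$. The expectation in the integrand is $O(|y|\sqrt\Lambda+\min(\Phi(y)^2,1))$, so the double integral is $O(\sqrt\Lambda)$. We conclude that
$$EH^*(\Phi(Y))=EH^*(\xi_1)+O_\eta(\tau\sqrt\Lambda+\tau^2).$$

Insert this and (S.10) in (S.11), where the total variation distance is $O(\Delta)+O_\eta(\tau)$. The lemma follows from (S.12) and $C_\eta\tau\sqrt\Lambda\le\eta\Lambda+C_\eta^2\tau^2/\eta$. $\square$

## S.5 Proofs of Theorems 2.1 and 2.2

**Theorem 2.1(a).** Lemmas 2.2 and 2.4 give, for any $x>0$,
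$$P(|t_\beta|>x)=P_0+q\int K(y/\sigma)\,\mu(dy)+O(\eta\Lambda)+O_\eta(\tau^2\log^2T). \tag{S.20}$$
The scale $\sigma$ is bounded away from zero and infinity, uniformly in small $\eta$. For $x>x_q$, Lemma 2.3 therefore bounds the integral term by $-2c\Lambda$, with $c>0$ independent of $\eta$. Fix $\eta$ so small that the term $O(\eta\Lambda)$ is at most $c\Lambda$. Then
$$P(|t_\beta|>x)\le P_0-c\Lambda+C\tau^2\log^2T, \tag{S.21}$$
which proves (a).

**Theorem 2.1(b).** Take the scalar variables $Y_j$ of Lemma 2.1. The preceding argument, with $\Phi(z)=z$, gives $P((Y_j)\in\mathcal A)\le P_0+C\tau^2$.

Let $\mathcal A^\theta$ be the $\theta$-neighborhood of $\mathcal A$, where $0<\theta<1$. Under a nondegenerate Gaussian law, the $\theta$-neighborhood of the boundary of a convex set has probability $O(\theta)$, uniformly over convex sets (Bhattacharya and Ranga Rao, 1976, Sec. 3). As $\mathcal A$ is a union of two convex cones, conditioning on the jumps gives $P((Y_j)\in\mathcal A^{2\theta}\setminus\mathcal A)=O(\theta)$.

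Representation (S.8) does not use Assumption 2. It implies that, outside an event of probability $O(1/n)$,
$$|\sqrt n(\hat\beta_j-\beta)-\ell\cdot Z_j|\le Cn^{-1/2}(1+|Z_j|^2)+C|D_j|.$$
Choose $F$ with $1_{\mathcal A^\theta}\le F\le1_{\mathcal A^{2\theta}}$ and $\|F\|_4\le C\theta^{-4}$. Markov's inequality and Lemma 2.1 give
$$P(|t_\beta|>x)\le P_0+C\big(\theta+\tau^2\theta^{-4}+\theta^{-1}n^{-1/2}\big).$$
Taking $\theta=\tau^{2/5}\ge n^{-1/5}$ proves (b). $\square$

**Theorem 2.2.** Choose $l_n\to\infty$ so slowly that $a_n^{-1}\sum_{t\le l_n}|\ell\cdot W_t|\to_p0$. Delete the first $l_n$ terms of each group sum. The joint characteristic function of the remaining sums differs from the product of the marginal ones by at most $16q\,\alpha(l_n-h)\to0$. The normalized estimators therefore converge to independent copies $\xi^{(j)}$ of $\xi$.

By convergence of types, applied to the sum over $2n$ dates, $\xi^{(1)}+\xi^{(2)}=_d2^{1/\kappa}\xi$. Hence $E\xi=0$. The boundary of $\mathcal A$ is Lebesgue null, so the rejection probability converges to $P((\xi^{(j)})\in\mathcal A)$. This proves (a).

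For (b), let $\kappa\in[3/2,2)$ and $\epsilon=2-\kappa$. After rescaling, $\xi$ has Lévy measure
$$\mu(dy)=\epsilon\,(c_+1_{y>0}+c_-1_{y<0})|y|^{-1-\kappa}dy,\qquad c_++c_-=1.$$
In Step 1 of Section S.4 we then have $\sigma=1$, $\Delta\le3\epsilon$ and $\int\min(y^4,1)\,d\mu\ge\epsilon$.

The derivative bounds required there hold uniformly in $\kappa$ and $c_\pm$. For $t\le1/2$, the law of $\xi_t$ has a normal factor of variance $1/2$. For $t\ge1/2$, it has a centered factor with Lévy measure $\frac12\mu|_{[-1,1]}$, whose characteristic function $\psi$ satisfies
$$|\psi(z)|\le\exp\big(-\tfrac16\min(z^2,|z|^{3/2})\big),\qquad|\psi'(z)|\le|z\psi(z)|.$$
The inequality $\|f\|_{L^1}\le C(\|\hat f\|_{L^2}+\|\hat f'\|_{L^2})$ then gives the bounds.

By (S.10), (S.11) and Lemma 2.3,
$$P((\xi^{(j)})\in\mathcal A)\le P_0-c\epsilon+C\epsilon^2,$$
with constants depending only on $q$ and $x$. This is smaller than $P_0$ for small $\epsilon$. $\square$

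## S.6 Verification of Example 2.1 and proof of Proposition 3.1

**Example 2.1.** Take $M_t=(\sigma_{t+1}^2,R_{t-h},\dots,R_t)$. Under the stated conditions, the stationary volatility chain is geometrically ergodic, and hence geometrically $\beta$-mixing (Francq and Zakoïan, 2006). The variables $M_{t+k},M_{t+k+1},\dots$ are functions of $\sigma^2_{t+k-h}$ and the innovations from that date on. Therefore $(M_t)$ is geometrically $\beta$-mixing as well. Hölder's inequality gives $E|W_t|^{2+\delta}<\infty$ for some $\delta>0$, so Assumption 1 holds.

Given $M_0$, the vector $(R_1,\dots,R_L)$ has a density that is positive on a fixed cube around zero. For $h<i\le L-h$, the derivative of $\sum_{t=1}^LW_t$ with respect to $R_i$ depends only on the triple $(R_{i-h},R_i,R_{i+h})$. It consists of the relevant coordinates of
$$\big(v_{i-h}f_1'+u_{i+h}f_2',\ \ f_1',\ \ f_2',\ \ 2u_if_1',\ \ 2v_if_2'\big),$$
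with the derivatives evaluated at $R_i$.

These vectors span $\mathbb R^d$ as the triple ranges over small nonzero values. Indeed, varying $R_{i-h}$ shows that any annihilating vector has first coordinate zero. Its other coordinates vanish because the distinct functions among $1,f_1,f_2,f_1^2,f_2^2$ are linearly independent on every neighborhood of zero.

For large $L$, choose $d+1$ disjoint triples of dates within $[1,L-h-1]$. Give the first $d$ triples values that produce a basis, and give the last triple the same values as the first. We have
$$\partial\sigma_{L+1}^2/\partial R_i=2\alpha_1\beta_1^{L-i}R_i,$$
and stationarity forces $\beta_1<1$. If $\beta_1>0$, the first and last of these $d+1$ columns of the Jacobian thus differ only in the volatility coordinate. So the map
$$(R_1,\dots,R_L)\mapsto\Big(\sum_{t=1}^LW_t,\ \sigma_{L+1}^2,\ R_{L-h},\dots,R_L\Big)$$
is a submersion near some point of the cube with nonzero coordinates. If $\beta_1=0$, omit $\sigma_{L+1}^2$, which is then a function of $R_L$. In both cases the image law has a nonzero absolutely continuous part, and disintegration gives Assumption 2.

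**Proposition 3.1.** Put $\kappa=\zeta/(2p)\in(2,4)$. Here $\ell=(1,0)$ and $m\asymp\log n$. From $|R_t|\ge\alpha_1^{h/2}|R_{t-h}|\prod_{i=0}^{h-1}|\varepsilon_{t-i}|$ we obtain
$$P(u_tu_{t-h}>10\sqrt n)\ge cn^{-\kappa/2}.$$
Consider seven consecutive blocks of length $m$, with $t$ in the middle one. Exclude two events:

- the sum of $|u_l|$ over these blocks and the preceding $h$ dates exceeds $\sqrt n/\log n$, which has probability $O(n^{-\kappa}\log^Cn)$;
- two nonadjacent blocks both have norm greater than one, which has probability $O(\tau^4)$.

Both probabilities are $o(n^{-\kappa/2})$.

As $u_l$ is bounded below, $u_lu_{l-h}-\gamma\ge-C(1+|u_l|+|u_{l-h}|)$. Suppose that $u_tu_{t-h}>10\sqrt n$ and neither excluded event occurs. Then the middle block has norm greater than $9$, and the first block of maximal norm is the middle block or one of its neighbors. The five-block sum centered there has first coordinate greater than $9$ and second coordinate $o(1)$. Its image under $\Phi$ exceeds one, because $|\Phi(y)-y_1|\le|y|/2$.

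By stationarity and (S.6), $\pi(\Phi>1)\ge cn^{-\kappa/2}$. By (S.7), $\Lambda\ge cn^{1-\kappa/2}/\log n$. This dominates $n^{-1}\log^3n$, so (S.21) proves the proposition. $\square$

## S.7 Proof of Proposition 3.2

Let $n_{k+1}=2^{n_k}$ and $p_k=n_k^{-1-2s}$. Let $R_t$ equal $\pm\theta\sqrt{n_k}$ with probability $p_k/2$ each, for $k\ge1$, and let it be uniform on $(-1,1)$ otherwise. We call $\pm\theta\sqrt{n_k}$ the atoms of level $k$.

Then $E|R_t|^{2+3s}<\infty$, and Assumption 1 holds. Assumption 2 holds with $M_t=(R_{t-1},R_t)$, by the Jacobian argument of Section S.6 without the volatility coordinate.

Here $\ell\cdot\Sigma\ell=ER_t^2\,E|R_t|^{2s}$, so $\sigma\in[1/4,2]$ when $\theta\le1$, $n_1$ is large and $\eta$ is small. By Lemma 2.3, we may choose first $\theta$ small and then $n_1$ large so that
$$\inf_{1/4\le\sigma\le2}EK(\theta v_0/\sigma)>0 .$$

Take $T=qn_k$, so that $n=n_k$ and $m=\lceil\log T\rceil$. We compute $\Lambda$ and $\int K(y/\sigma)\,d\mu$ from (S.6) and (S.7). The measure $\pi^*$ contributes $O_\eta(\tau^2)$ to each. For $\pi$, classify the $5m+1$ observations that enter the five blocks.

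- Configurations with an atom of level above $k$, or with two atoms of level $k$, contribute $O(1/n)$.
- If all atoms have level below $k$, then $|S_5|\le n^{-1/2}\log^Cn$. These configurations contribute $O(n^{-1}\log^Cn)$.
- Suppose there is exactly one atom of level $k$, and it lies outside the middle block. If it lies in another block, the middle block is not maximal. If it lies at the date preceding the blocks, the contribution is $O(np_k/m)$.
- Suppose there is exactly one atom of level $k$, at a date $t$ in the middle block. Then that block is maximal, its norm exceeds $N\tau$, and $\Phi(S_5)=\pm\theta v_{t-1}+o(1)$. These configurations have total $\nu$-mass $np_k(1+o(1))$.

Since $np_k=n^{-2s}$ and $s<1/2$, it follows that
$$\int K(y/\sigma)\,\mu(dy)=n^{-2s}\{EK(\theta v_0/\sigma)+o(1)\},\qquad\Lambda\le n^{-2s}(1+o(1)).$$
Choosing $\eta$ small in (S.20) completes the proof. $\square$

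## References

Bai, S., Taqqu, M. S. and Zhang, T. (2016), 'A unified approach to self-normalized block sampling', *Stochastic Processes and their Applications* **126**.

Bakirov, N. K. and Székely, G. J. (2005), 'Student's *t*-test for Gaussian scale mixtures', *Zapiski Nauchnykh Seminarov POMI* **328**.

Bartkiewicz, K., Jakubowski, A., Mikosch, T. and Wintenberger, O. (2011), 'Stable limits for sums of dependent infinite variance random variables', *Probability Theory and Related Fields* **150**.

Basrak, B., Planinić, H. and Soulier, P. (2018), 'An invariance principle for sums and record times of regularly varying stationary sequences', *Probability Theory and Related Fields* **172**.

Benjamini, Y. (1983), 'Is the *t* test really conservative when the parent distribution is long-tailed?', *Journal of the American Statistical Association* **78**.

Bentkus, V. and Götze, F. (1996), 'The Berry–Esseen bound for Student's statistic', *Annals of Probability* **24**.

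Bhattacharya, R. N. and Ranga Rao, R. (1976), *Normal Approximation and Asymptotic Expansions*, Wiley.

Cont, R. (2001), 'Empirical properties of asset returns: stylized facts and statistical issues', *Quantitative Finance* **1**.

Francq, C. and Zakoïan, J.-M. (2006), 'Mixing properties of a general class of GARCH(1,1) models without moment assumptions on the observed process', *Econometric Theory* **22**.

Frederiksen, J. F., Matsui, M. and Pedersen, R. S. (2026), 'Heavy tails and predictive ability testing', arXiv:2605.16866.

Gayen, A. K. (1949), 'The distribution of Student's *t* in random samples of any size drawn from non-normal universes', *Biometrika* **36**.

Götze, F. and Hipp, C. (1983), 'Asymptotic expansions for sums of weakly dependent random vectors', *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **64**.

Hall, P. and Wang, Q. (2004), 'Exact convergence rate and leading term in central limit theorem for Student's *t* statistic', *Annals of Probability* **32**.

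He, S. and Lam, H. (2021), 'Higher-order coverage errors of batching methods via Edgeworth expansions on *t*-statistics', arXiv:2111.06859.

Ibragimov, I. A. and Linnik, Y. V. (1971), *Independent and Stationary Sequences of Random Variables*, Wolters-Noordhoff.

Ibragimov, R. and Müller, U. K. (2010), '*t*-statistic based correlation and heterogeneity robust inference', *Journal of Business & Economic Statistics* **28**.

Ibragimov, R., Pedersen, R. S. and Skrobotov, A. (2020), 'New approaches to robust inference on market (non-)efficiency, volatility clustering and nonlinear dependence', arXiv:2006.01212.

Jirak, M. (2016), 'Berry–Esseen theorems under weak dependence', *Annals of Probability* **44**.

Last, G. and Penrose, M. D. (2011), 'Poisson process Fock space representation, chaos expansion and covariance inequalities', *Probability Theory and Related Fields* **150**.

Müller, U. K. (2020), 'A more robust *t*-test', arXiv:2007.07065.

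Nummelin, E. (1978), 'A splitting technique for Harris recurrent Markov chains', *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **43**.

Tikhomirov, A. N. (1980), 'On the convergence rate in the central limit theorem for weakly dependent random variables', *Theory of Probability and its Applications* **25**.

Zhang, X. and Shao, X. (2013), 'Fixed-smoothing asymptotics for time series', *Annals of Statistics* **41**.
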